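# The Exact Asymptotic Error of Regression Discontinuity Estimation under Self-selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Ning (2019) identify three weighted average treatment effects in a sharp regression discontinuity design with self-selection. Their estimation theory needs much more smoothness than their identification theory, and we determine how far this gap can be closed. For outcomes in $[0,1]$, covariates in $[0,1]^d$ with common support near the cutoff, and a known convex overlap restriction, we compute the smallest limiting error that an estimator can guarantee at every fixed distribution satisfying the identification conditions. With inverse weights bounded by $W>1$, this error is $1-1/W$ for the entire population, $(1-1/W)/2$ for the locally untreated population, and $0$ for the locally randomized population. The first two effects therefore have no consistent estimator under these conditions. Any estimator of them that is consistent at all smooth distributions fails at a Baire-generic member of a class of randomized experiments satisfying conditional independence. We find the exact trade-off between the errors on these two classes, and sharp conditions on overlap and on Sobolev smoothness that restore consistency.

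## 1 Introduction

Regression discontinuity (RD) designs are valued because continuity at a cutoff is enough to identify a causal effect (Hahn et al., 2001). When units select into one side of the cutoff, the covariate distribution may jump there. Peng and Ning (2019) allow for this by assuming continuity only conditionally on the covariates and averaging the conditional jump over a target population. They identify three such averages. The first needs no continuity of the covariate distribution, and it equals the average treatment effect under the conditional independence assumption (CIA) of Angrist and Rokkanen (2015).

Their estimation theory assumes three continuous derivatives of the regression functions and densities. One might expect smoothness to matter only for the rate of convergence. Two examples suggest why it may matter for consistency.

**Example 1 (Coaching for a scholarship).** A small group of students is coached to clear a test threshold. The group can be recognized only from fine detail in a continuous covariate, such as home location. It may form 0.1% of all students and half of those just above the threshold. The inverse weights then need not exceed 2. Until the sample is large enough to locate the group, its outcomes look like a treatment effect.

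**Example 2 (Bidding for an advertisement slot).** Bidders who learn the reservation score may concentrate on a few bids that just clear it, with rarer strategies dominating narrower windows. Any one strategy is eventually detected. An RD estimator must keep shrinking its window, however, and it can keep meeting strategies that it has not yet detected.

In this paper, we measure the resulting error exactly. We assume bounded outcomes, bounded covariates, common support near the cutoff, and the continuity conditions under which each effect is identified. Overlap is described by a known bound on a convex divergence, which determines an index $\kappa\in[0,1]$. The best limiting errors that can be guaranteed for the three effects are
$$\kappa,\qquad \kappa/2,\qquad 0.$$
The distribution is held fixed as the sample grows, so a positive value rules out ordinary consistency. If the inverse weights are bounded by $W$, then $\kappa=1-1/W$.

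The lower bound uses two classes of distributions. One is infinitely smooth. In the other, the CIA holds and treatment is randomized. Each class has a consistent estimator, but for the first two effects the worst-case errors on the two classes sum to at least $2\kappa$ and $\kappa$, respectively. Every split of this total is attainable. We also show that $\kappa=0$ exactly when the divergence rules out both concentration on small covariate sets and near-absence from large ones. When $\kappa>0$, Sobolev smoothness $W^{s,p}$ in the covariates, for integer $s$ and $1<p<\infty$, restores consistency exactly when $sp>d$. A Lipschitz condition in the running variable restores it if the constant is known, and gives no improvement if it is unknown.

This work is related to several impossibility results. Kamat (2018) and Bertanha and Moreira (2020) show that continuity does not permit informative, uniformly valid RD inference, and Armstrong and Kolesár (2018) limit the adaptation of confidence intervals to unknown smoothness. Robins and Ritov (1997) rule out uniformly consistent estimation under unconfoundedness; see also Aronow et al. (2021). Those results allow the unfavorable distribution to change with the sample size, whereas ours does not. Under smoothness conditions, rates for related averages are given by Frölich and Huber (2019), Bonvini and Kennedy (2022) and Chen and Gao (2025).

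The closest pointwise results that we know concern tests of conditional independence (Boeken et al., 2026; Sutherland, 2026). A consistent test of the CIA would let us choose between the estimators for our two classes. The absence of such a test, however, neither rules out a consistent estimator nor quantifies the error. Our proof hides a variable in the fine structure of a covariate, following Robins and Ritov (1997) and Shah and Peters (2020). Topological arguments about consistency go back to Le Cam and Schwartz (1960), Freedman (1965) and Dembo and Peres (1994).

Section 2 sets up the model and Section 3 constructs the estimators. Section 4 states the main results. Section 5 evaluates $\kappa$, and Section 6 adds smoothness restrictions. The longer proofs are in the appendix.

## 2 Sharp RD Design

### 2.1 Setup and Estimands

We observe $n$ independent copies of $(Y,X,Z)$, with $Y\in[0,1]$, $X\in\mathbb R$ and $Z\in\mathcal Z=[0,1]^d$, $d\ge1$. Treatment is $T=\mathbf 1(X>0)$, and $Y=Y(T)$ and $Z=Z(T)$ are the realized potential outcome and covariate. We call $x>0$ *side 1* and $x<0$ *side 0*, and we use the windows
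$$I_{1,k}=(0,1/k],\qquad I_{0,k}=[-1/k,0),\qquad k=1,2,\dots$$
Let $m_t(x,z)=E\{Y(t)\mid X=x,Z(t)=z\}\in[0,1]$. Let $P_Z$ be the law of $Z$ and $Q_x$ its law given $X=x$. The assumptions below need only hold for some versions of these conditional quantities.

**Assumption 1 (Conditional continuity).** For $t=0,1$ and every $z$, $m_t(x,z)\to m_t(0,z)$ as $x\to0$ on side $t$.

**Assumption 2 (Common support).** Every window has positive probability. For some $\delta>0$, $Q_x$ and $P_Z$ have the same null sets whenever $0<|x|<\delta$.

Assumption 1 is the main assumption of Peng and Ning (2019). Assumption 2 ensures that the conditional means can be compared across the cutoff. For a target law $\nu$, put
$$\theta_t=\int m_t(0,z)\,\nu(dz),\qquad \tau=\theta_1-\theta_0 .$$
The three estimands $\tau^{wj}_{SRD}$ of Peng and Ning correspond to the following choices.

| $j$ | Target population | $\nu$ | Free sides |
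|---|---|---|---|
| 1 | Entire | $P_Z$ | 0 and 1 |
| 2 | Locally untreated | $Q_{0-}$ | 1 |
| 3 | Locally randomized | $(Q_{0-}+Q_{0+})/2$ | None |

**Assumption 3 (Limiting covariate laws).** If $j\ge2$, then $Q_x\to Q_{0-}$ in total variation as $x\uparrow0$. If $j=3$, then also $Q_x\to Q_{0+}$ in total variation as $x\downarrow0$. These limits have the same null sets as $P_Z$.

The three cases match the three clauses of their identification theorem. That theorem assumes pointwise continuity of conditional densities, which gives convergence in total variation by Scheffé's lemma. A side is *free* if no convergence of $Q_x$ is assumed on it.

### 2.2 Overlap and the Selection Index

Let $q_x=dQ_x/d\nu$, so that $w_x=1/q_x$ is the inverse weight. Fix $B\in(0,\infty)$ and a convex, lower semicontinuous function $\varphi:[0,\infty)\to[0,\infty]$ that vanishes at $1$ and is finite near $1$. Both are known.

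**Assumption 4 (Overlap).** On each free side, $\int\varphi(q_x)\,d\nu\le B$ for $0<|x|<\delta$.

For example, $w_x\le W$ corresponds to $\varphi=0$ on $[1/W,\infty)$ and $\varphi=\infty$ elsewhere. Taking $\varphi\equiv0$ removes the restriction. Let $\mathcal P_j$ be the class of distributions satisfying Assumptions 1–4 for estimand $j$, where $\delta$ may depend on the distribution.

Consider random variables $(r,a,G)$ on any probability space, with $G$ finite-valued and
$$r>0,\qquad Er=1,\qquad E\varphi(r)\le B,\qquad 0\le a\le1,\qquad Ea\le\epsilon .$$
Define
$$\kappa(\epsilon)=\sup E\left[\frac{E(ra\mid G)}{E(r\mid G)}\right],\qquad \kappa=\lim_{\epsilon\downarrow0}\kappa(\epsilon),\tag{1}$$
where the supremum is over all such triples. Here $r$ represents a density ratio, $a$ membership of a rare group, and $G$ a covariate cell. Thus $\kappa$ is the largest average share of the sampled cells that a vanishing part of the target population can occupy.

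Put $\kappa_t=\kappa$ if side $t$ is free and $\kappa_t=0$ otherwise, and let
$$D=\kappa_0+\kappa_1=(3-j)\kappa .$$

### 2.3 Identification as an Iterated Limit

Let $\mathcal G_l$ be the nested partitions of $\mathcal Z$ into $2^{dl}$ dyadic cubes. Omitting null cubes, define
$$\theta_{t,k,l}=\sum_{G\in\mathcal G_l}\nu(G)\,E(Y\mid X\in I_{t,k},Z\in G),\qquad \tau_{k,l}=\theta_{1,k,l}-\theta_{0,k,l}.$$
Also let $\mu_{t,k}(z)=E(Y\mid X\in I_{t,k},Z=z)$ and $\tau_{k,\infty}=\int(\mu_{1,k}-\mu_{0,k})\,d\nu$.

**Lemma 1.** *Let $P\in\mathcal P_j$.*

*(a) For every $k$, $\lim_l\tau_{k,l}=\tau_{k,\infty}$. Moreover, $\lim_k\tau_{k,\infty}=\tau$.*

*(b) As $\min(k,l)\to\infty$, $\limsup|\theta_{t,k,l}-\theta_t|\le\kappa_t$. Hence $\limsup|\tau_{k,l}-\tau|\le D$.*

*(c) If $Q_x$ converges in total variation on side $t$ to a law with the same null sets as $P_Z$, then $\theta_{t,k,l}\to\theta_t$ as $\min(k,l)\to\infty$.*

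*Proof.* Fix a side and drop $t$. By Assumptions 2 and 3, the law of $Z$ given $X\in I_k$ has a positive density $q^{(k)}$ with respect to $\nu$. Let $E_l$ denote conditional expectation given $\mathcal G_l$ under $\nu$. Then
$$\theta_{k,l}=\int\frac{E_l(q^{(k)}\mu_k)}{E_l(q^{(k)})}\,d\nu .$$
By martingale convergence and bounded convergence, this tends to $\int\mu_k\,d\nu$ as $l\to\infty$. Since $\mu_k(z)$ is an average of $m(x,z)$ over $x\in I_k$, Assumption 1 gives $\mu_k\to m(0,\cdot)$ almost everywhere. This proves (a).

Let $a=|\mu_k-E_l\,m(0,\cdot)|$. Then $0\le a\le1$, $\int a\,d\nu\to0$ as $\min(k,l)\to\infty$, and
$$|\theta_{k,l}-\theta|\le\int\frac{E_l(q^{(k)}a)}{E_l(q^{(k)})}\,d\nu .\tag{2}$$
For $k>1/\delta$, $q^{(k)}$ is an average of the $q_x$. On a free side, Jensen's inequality gives $\int\varphi(q^{(k)})\,d\nu\le B$. The right side of (2) is then at most $\kappa(\epsilon)$ as soon as $\int a\,d\nu\le\epsilon$. This proves (b) on a free side.

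In (c), $q^{(k)}\to q^*>0$ in $L^1(\nu)$. The numerator in (2) tends to $0$ in $L^1(\nu)$, and the denominator tends to $q^*$. Their ratio is at most $1$, so its integral tends to $0$. This proves (c), and (b) on the remaining sides. ∎

Identification therefore refines the covariate cells first and shrinks the window afterwards. With a finite sample, both must be done together.

## 3 Nonparametric Estimation

Call a cube *occupied* if it contains some $Z_i$. Let $N$ be the largest positive integer with the following two properties:

- $2^{dN}\le n^{1/8}$.
- Each occupied cube of $\mathcal G_N$ contains at least $n^{7/8}$ observations from each of the windows $I_{0,N}$ and $I_{1,N}$.

If there is no such integer, all estimators below are set to $0$.

Let $\hat\nu$ be the empirical law of $Z$ in the whole sample if $j=1$, and in the window $I_{0,N}$ if $j=2$. If $j=3$, let it be the average of the empirical laws in $I_{0,N}$ and $I_{1,N}$. Write $\bar Y_{t,k}(G)$ for the mean outcome among observations with $X_i\in I_{t,k}$ and $Z_i\in G$. For $k,l\le N$, define
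$$\hat\tau_{k,l}=\sum_{G\in\mathcal G_l\text{ occupied}}\hat\nu(G)\{\bar Y_{1,k}(G)-\bar Y_{0,k}(G)\}.$$

**Lemma 2.** *For every $P\in\mathcal P_j$, almost surely, $N\to\infty$ and $\max_{k,l\le N}|\hat\tau_{k,l}-\tau_{k,l}|\to0$.*

The natural RD estimator $\hat\tau_{N,N}$ therefore has limiting error at most $D$. This guarantee can be halved by comparing different resolutions. Put
$$\hat U_K=\max_{K\le k,l\le N}\hat\tau_{k,l},\qquad \hat L_K=\min_{K\le k,l\le N}\hat\tau_{k,l},$$
and define
$$\hat\tau^*=\min_{1\le K\le N}\ \max\{\hat U_K-D/2,\ \hat L_K+D/2\},\tag{3}$$
truncated to $[-1,1]$. The first term in braces is nonincreasing in $K$ and the second is nondecreasing. The estimator takes its value where they cross.

Finally, for $\rho\in[0,D]$, let $\hat\tau^{(\rho)}$ be the point of $[\hat\tau_{N,N}-\rho,\ \hat\tau_{N,N}+\rho]$ closest to the fixed-window estimator $\hat\tau_{1,N}$.

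## 4 Theoretical Results

An estimator $\hat\tau$ is any sequence of measurable functions $\hat\tau_n$ of the sample with values in $[-1,1]$. Its *asymptotic error* at $P$ is
$$R(\hat\tau,P)=\limsup_{n\to\infty}E_P|\hat\tau_n-\tau(P)| .$$
This is zero exactly when $\hat\tau$ is consistent at $P$. The *minimax asymptotic error* over a class is $\inf_{\hat\tau}\sup_PR(\hat\tau,P)$. The limit in $n$ is taken before the supremum over $P$.

**Theorem 1.** *For $j=1,2,3$,*
$$\inf_{\hat\tau}\ \sup_{P\in\mathcal P_j}R(\hat\tau,P)=\frac{(3-j)\kappa}{2}.$$
*The infimum is attained by $\hat\tau^*$, which satisfies $\limsup_n|\hat\tau^*_n-\tau|\le D/2$ almost surely for every $P\in\mathcal P_j$.*

The factor $1/2$ parallels the relation between oscillation and distance from the Baire-one functions (Angosto et al., 2009).

To describe the lower bound, fix $j\in\{1,2\}$ and consider two subclasses of $\mathcal P_j$. In both, $X$ is uniform on $[-1,1]$, the outcomes are binary, and the covariates are predetermined: $Z(0)=Z(1)=Z$. We write $f(x,\cdot)$ for the density of $Q_x$ and $f_Z$ for that of $P_Z$.

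The **smooth class** $\mathcal S$ consists of the members for which $f$ and $m_t$, restricted to side $t$, are infinitely differentiable up to the boundary, with $f$ bounded away from zero. These satisfy the smoothness, support and density conditions in Section 4 of Peng and Ning (2019). Their noise need not be homoscedastic.

The **experimental class** $\mathcal E$ is defined for an integer $s\ge0$ and an exponent $1<p<\infty$ with $sp\le d$. Its members satisfy the following conditions.

1. Given $(X,Z)$, the $Y(t)$ are independent Bernoulli variables with means $b_t(Z)$, where $b_t$ belongs to the Sobolev space $W^{s,p}((0,1)^d)$. The choice $s=0$ imposes no smoothness.
2. The density $f$ is positive almost everywhere, and $Z$ is independent of $T$.
3. The overlap bound holds at almost every $x$ on each free side. If $j=2$, then $f(x,\cdot)=f_Z$ for $x<0$.

In $\mathcal E$, the CIA holds because $m_t(x,z)=b_t(z)$. Treatment is independent of $(Y(0),Y(1),Z)$, and $\tau$ is the average treatment effect. Even the raw difference in means is root-$n$ consistent. We give $\mathcal E$ the metric
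$$\|f-f'\|_{L^1}+\|b_0-b_0'\|_{W^{s,p}}+\|b_1-b_1'\|_{W^{s,p}} .$$

For $u=(u_0,u_1)\in[0,1]^2$, define
$$v_u(P)=\{(1-\kappa_1)\theta_1+\kappa_1u_1\}-\{(1-\kappa_0)\theta_0+\kappa_0u_0\}.$$
As $u$ varies, these values fill an interval $J(P)$ of length $D$ that contains $\tau(P)$.

**Theorem 2.** *Let $j\in\{1,2\}$. Let $\hat\tau$ be any estimator, and put $\rho=\sup_{P\in\mathcal S}R(\hat\tau,P)$. There is a dense $G_\delta$ subset of $\mathcal E$ on which*
$$\liminf_{n\to\infty}E_P|\hat\tau_n-v|\le\rho\qquad\text{for every }v\in J(P).$$
*If $s=0$, the same holds within the subclass of $\mathcal E$ in which $Z$ is uniform.*

For example, take $j=1$ and weights bounded by $2$, which gives $\kappa=1/2$. Let $\hat\tau$ be consistent on $\mathcal S$. At a generic experiment in $\mathcal E$, every point of $[(\tau-1)/2,\ (\tau+1)/2]$ is a subsequential limit of $\hat\tau_n$ in probability. The estimator never settles on the sign of the effect.

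**Corollary 1.** *Let $j\in\{1,2\}$. Every estimator satisfies*
$$\sup_{P\in\mathcal S}R(\hat\tau,P)+\sup_{P\in\mathcal E}R(\hat\tau,P)\ge D .$$
*For each $\rho\in[0,D]$, the estimator $\hat\tau^{(\rho)}$ has asymptotic error at most $\rho$ on $\mathcal S$ and at most $D-\rho$ on $\mathcal E$.*

The first estimand of Peng and Ning is the same functional under smoothness and under the CIA. When $\kappa>0$, no single estimator of it is consistent under both.

## 5 Examples of Overlap Restrictions

**Proposition 1.** *The index $\kappa$ is zero if and only if*
$$\varphi(0)=\infty\qquad\text{and}\qquad\lim_{y\to\infty}\varphi(y)/y=\infty .$$
*For $W>1$, $\gamma>0$ and $0<\beta<1$, it takes the following values.*

| Restriction on each free side | $\kappa$ |
|---|---|
| $w_x\le W$ | $1-1/W$ |
| $\int w_x^\gamma\,d\nu\le W^\gamma$ | $1-1/W$ |
| $q_x\le W$ | $1-1/W$ |
| $\mathrm{TV}(Q_x,\nu)\le\beta$ | $1-(1-\beta)^2$ |
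| None | $1$ |

The second row uses $\varphi(y)=y^{-\gamma}-1+\gamma(y-1)$, and the fourth uses $\varphi(y)=|y-1|/2$. With $j=1$ and $\gamma=1$, the second row bounds $\int f_Z^2/f(x,\cdot)$. Up to the density of $X$, this is the overlap factor in the variance formula of Corollary 1 of Peng and Ning (2019).

Thus neither bounded weights nor a bound on their variance permits consistency on $\mathcal P_1$ or $\mathcal P_2$. Nor does a bound on either one of the two Kullback–Leibler divergences. A bound on their sum does, as do two-sided bounds on $q_x$. With no overlap restriction and $j=1$, the constant estimator $0$ is minimax.

## 6 Extension to Smoothness Restrictions

We now keep the overlap restriction fixed and ask which conditions on the regression functions remove the error.

**Theorem 3.** *Let $j\in\{1,2\}$.*

*(a) Fix an integer $s\ge0$ and $1<p<\infty$. Restrict $\mathcal P_j$ to distributions for which $Z$ has a Lebesgue density and $\|m_t(x,\cdot)\|_{W^{s,p}}$ is bounded near the cutoff on side $t$, for $t=0,1$. The bound may depend on the distribution. The minimax asymptotic error is $D/2$ if $sp\le d$, and $0$ if $sp>d$.*

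*(b) The estimator $\hat\tau_{N,N}$ is strongly consistent at every $P\in\mathcal P_j$ for which each $m_t$ is jointly continuous in $(x,z)$ up to the cutoff.*

*(c) Restrict $\mathcal P_j$ to distributions with $|m_t(x,z)-m_t(0,z)|\le L|x|$ for all $z$ and all $|x|\le1$ on side $t$, for $t=0,1$. The minimax asymptotic error is $0$ if $L>0$ is fixed and known. It is $D/2$ if $L$ may depend on the distribution.*

By (b), the three continuous derivatives assumed by Peng and Ning can be weakened to joint continuity if only consistency is wanted, with no smoothness of the densities. By (a), they cannot be weakened to three square-integrable derivatives in the covariates when $d\ge6$, $\kappa>0$ and the densities are otherwise unrestricted. Part (c) gives a setting in which knowing a smoothness constant matters for consistency itself.

## 7 Discussion

Under the identification conditions of Peng and Ning (2019), with bounded outcomes and common support, each free side of the cutoff contributes exactly $\kappa/2$ to the minimax asymptotic error. Their first estimand is identified under the weakest conditions and has the largest error. When $\kappa>0$, only the third is consistently estimable under its identification conditions alone.

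The results have a limited scope. They concern sharp designs and give no convergence rates. Genericity is meant in the sense of Baire category, and says nothing about how often failure occurs in applications. Lemma 1(c) and Theorem 3 show that the lower bound relies on irregular distributions. For $s\ge1$, our construction also allows an unbounded covariate density. We have not determined the threshold in Theorem 3(a) when that density is bounded.

## Appendix A Proofs

### A.1 Proof of Lemma 2

Fix $N_0$. A cube of $\mathcal G_{N_0}$ that is null under $P_Z$ is almost surely never occupied. Every other cube has positive probability jointly with each window, by Assumption 2. By the strong law, $N_0$ eventually satisfies both requirements in the definition of $N$. Hence $N\to\infty$.

For $k,l$ with $2^{dk},2^{dl}\le n^{1/8}$ and $G\in\mathcal G_l$, consider the sample means of
$$\mathbf 1(Z\in G),\quad \mathbf 1(X\in I_{t,k}),\quad \mathbf 1(X\in I_{t,k},Z\in G),\quad Y\,\mathbf 1(X\in I_{t,k},Z\in G).$$
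There are $O(n^{1/8}\log n)$ of them. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely they are eventually all within $n^{-1/3}$ of their expectations.

For $k,l\le N$, the denominator of each sample ratio used in $\hat\tau_{k,l}$ is at least $n^{-1/8}$, because the windows and partitions are nested. Each ratio is therefore within $2n^{-5/24}$ of its population value.

Let $\nu_N$ be the population counterpart of $\hat\nu$. Then $\sum_{G\in\mathcal G_N}|\hat\nu(G)-\nu_N(G)|\le2n^{-1/12}$, and $\nu_N\to\nu$ in total variation by Assumption 3. Consequently,
$$\max_{k,l\le N}|\hat\tau_{k,l}-\tau_{k,l}|\le4n^{-5/24}+\sum_{G\in\mathcal G_N}|\hat\nu(G)-\nu(G)|\to0 .\qquad∎$$

### A.2 Lemmas for the Lower Bound

Throughout this subsection, $j\in\{1,2\}$ and $sp\le d$.

**Lemma 3.** *The class $\mathcal E$ is a Baire space, as is its subclass with uniform $Z$. The maps $\theta_t$ and $v_u$ are continuous on $\mathcal E$. Convergence in $\mathcal E$ implies convergence of the law of $(Y,X,Z)$ in total variation.*

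*Proof.* View $(f,b_0,b_1)$ as a point of the Banach space $L^1\times W^{s,p}\times W^{s,p}$. All the defining conditions other than positivity and overlap are closed, and so is the condition $f_Z=1$.

Positivity is the intersection, over integers $i\ge1$, of the open conditions that $\{f\le0\}$ has measure less than $1/i$. Among positive $f$, the overlap condition
$$\int\varphi\{f(x,z)/f_Z(z)\}f_Z(z)\,dz\le B\quad\text{for almost every $x$ on a free side}$$
is closed. To see this, pass to a subsequence along which $f$ and $f_Z$ converge almost everywhere, and apply Fatou's lemma and the lower semicontinuity of $\varphi$.

Both classes are thus $G_\delta$ subsets of a complete metric space, and hence Baire spaces. The continuity claims follow from $\theta_t=\int b_tf_Z$, the bounds $0\le b_t\le1$, and dominated convergence. ∎

The next lemma is the classical fact that a point has zero capacity when $sp\le d$ (Adams and Hedberg, 1996).

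**Lemma 4.** *For every $\sigma>0$ there is a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on some ball about the origin, is supported in the ball of radius $\sigma$, and satisfies $\|\psi\|_{W^{s,p}}\le\sigma$.*

*Proof.* Take a smooth $\zeta:\mathbb R^d\to[0,1]$ equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$. Put $\psi(z)=K^{-1}\sum_{i=K+1}^{2K}\zeta(2^iz)$. The derivatives of the summands are supported on annuli with disjoint interiors. For $1\le|\iota|\le s$,
$$\|\partial^\iota\psi\|_p^p=K^{-p}\sum_{i=K+1}^{2K}2^{i(|\iota|p-d)}\|\partial^\iota\zeta\|_p^p=O(K^{1-p}).$$
The support radius and $\|\psi\|_p$ also tend to $0$. Take $K$ large. ∎

The main construction produces one smooth distribution that can be imitated, at any sample size, by experiments close to a given one.

**Lemma 5.** *Let $P_0\in\mathcal E$, $u\in[0,1]^2$ and $\eta>0$. There is $H\in\mathcal S$ with $|\tau(H)-v_u(P_0)|\le\eta$ and the following property. For every $n$ and every measurable function $\ell$ of $n$ observations with values in $[0,2]$, some $P\in\mathcal E$ within distance $\eta$ of $P_0$ satisfies*
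$$E_P\ell\le E_H\ell+\eta .$$
*If $s=0$ and $Z$ is uniform under $P_0$, then $P$ can be chosen with $Z$ uniform.*

*Proof.* It suffices to take $\eta<1$ and obtain each bound with a fixed multiple of $\eta^{1/p}$ in place of $\eta$.

We repeatedly use the following data-processing fact. Suppose a new covariate is drawn from an old one by a Markov kernel that does not depend on $X$. The new density ratio is then a conditional expectation of the old one under the target law. By Jensen's inequality, the overlap bound is preserved.

Let $\mathcal O$ be the interior of $\{y>0:\varphi(y)<\infty\}$. Call a random variable $r$ *strictly feasible* if it takes values in a compact subset of $\mathcal O$ and $E\varphi(r)<B$. Since $\varphi$ is continuous on $\mathcal O$, this property survives small uniform perturbations. If $r$ is bounded and $E\varphi(r)\le B$, then $(1-\lambda)r+\lambda$ is strictly feasible for $0<\lambda<1$.

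*Step 1: a smooth starting point.* Modify $f$ in three stages:

1. Convolve it periodically in $z$ with a positive smooth probability kernel.
2. Convolve it periodically in $x$ with such a kernel, on each side separately.
3. Replace it by $(1-\lambda)f+\lambda f_Z$.

These operations preserve the conditions defining $\mathcal E$, by data processing and convexity. They also preserve $f_Z=1$, and they can change $f$ arbitrarily little in $L^1$. Approximate each $b_t$ in $W^{s,p}$ by a smooth $[0,1]$-valued function, by dilating about the center of the cube and mollifying.

By Lemma 3, we may therefore assume that $f$, $f_Z$ and $b_t$ are smooth and that $f$ is bounded away from zero. We may also assume that $q(x,\cdot)=f(x,\cdot)/f_Z$ is strictly feasible, with margins uniform in $x$. Note that $\int q(x,z)\,dx=1$ on each side.

*Step 2: a rare group.* We construct smooth functions $\alpha$, $r^0$ and $r^1$ on $\mathcal Z$, with $0<\alpha<1$. Let $\tilde\nu$ be the law of $(Z,A)$, where $Z$ has density $f_Z$ and $A\mid Z\sim\mathrm{Bernoulli}(\alpha(Z))$. Put
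$$\pi=\frac{\alpha r^1}{\alpha r^1+(1-\alpha)r^0}.$$
We require that $r^A(Z)$ be strictly feasible with mean $1$ under $\tilde\nu$, that $\tilde\nu(A=1)\le2\eta$, and that
$$\Big|\int(u_t-b_t)\,\pi f_Z-\kappa(u_t-\theta_t)\Big|\le2\eta,\qquad t=0,1.\tag{4}$$

By (1), there is a triple $(r,a,G)$ with $Ea\le\eta$ whose objective value is within $\eta$ of $\kappa$. Adjoin a binary $A$ with $P(A=1\mid r,a,G)=a$, and replace $(r,a)$ by $(E(r\mid G,A),A)$. This preserves the objective value and the constraints. Next replace $r$ by $(1-\lambda)r+\lambda$ with $\lambda$ small, to make it strictly feasible.

Represent $G$ as a step function of a uniform variable on $[0,1]$. Then $\alpha=P(A=1\mid G)$ and the two values $r^0,r^1$ of $r$ become step functions, where we use the value $1$ on null events. The objective value is $\int_0^1\pi$.

Approximate these step functions almost everywhere by smooth $1$-periodic functions. Keep $\alpha$ in $(0,1)$, and keep $r^0,r^1$ in a fixed compact subinterval of $\mathcal O$. By bounded convergence, $Er$, $E\varphi(r)$, $\int\alpha$ and $\int\pi$ change arbitrarily little.

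Now evaluate the periodic functions at $Kz_1$, for a large integer $K$. For continuous $1$-periodic $g$ and integrable $F$,
$$\int g(Kz_1)F(z)\,dz\to\int_0^1g\int F\qquad(K\to\infty).$$
This gives (4), the bound on $\tilde\nu(A=1)$ and strict feasibility, with the mean of $r^A(Z)$ arbitrarily close to $1$. Divide $r^0$ and $r^1$ by that mean. This leaves $\pi$ unchanged and preserves strict feasibility.

*Step 3: the smooth distribution.* Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. On a free side $t$, define
$$\tilde q(x,z,A)=\{1-\chi(x/h)\}\,q(x,z)+\chi(x/h)\,r^A(z)-e_t(z,A),$$
$$e_t(z,A)=\int_{\text{side }t}\chi(x'/h)\{r^A(z)-q(x',z)\}\,dx' .$$
On a side that is not free, put $\tilde q=1$.

Then $\int\tilde q\,d\tilde\nu=1$ for every $x$, and $\int\tilde q\,dx=1$ on each side. The first two terms of $\tilde q$ form a convex combination of strictly feasible functions, and $\sup|e_t|=O(h)$. For small $h$, therefore, $\tilde q$ is bounded away from zero and $\int\varphi(\tilde q)\,d\tilde\nu\le B$ for every $x$.

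Define a law $\tilde P$ as follows:

- $X$ is uniform on $[-1,1]$.
- Given $X=x$, the pair $(Z,A)$ has density $\tilde q(x,\cdot,\cdot)$ with respect to $\tilde\nu$.
- Given $(X,Z,A)$, the $Y(t)$ are independent Bernoulli variables with means $(1-A)b_t(Z)+Au_t$.

Under $\tilde P$, the pair $(Z,A)$ has law $\tilde\nu$ and is independent of $T$.

Let $H$ be the distribution obtained by discarding $A$. Its target density is $f_Z$, and it satisfies overlap by data processing. Its conditional density $f^H$ is smooth and positive on each side, with $\|f^H-f\|_{L^1}=O(h)$. Its regression functions are
$$m_t^H(x,z)=b_t(z)+\{u_t-b_t(z)\}\,\tilde P(A=1\mid X=x,Z=z),$$
which are smooth on each side. Hence $H\in\mathcal S$.

As $x\to0$, the conditional probability in this display tends to $\pi(z)+O(h)$ on a free side. On a side that is not free, it equals $\alpha(z)$. By (4), we can fix $h$ so that
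$$|\tau(H)-v_u(P_0)|\le5\eta,\qquad\|f^H-f\|_{L^1}\le\eta .$$
The distribution $H$ does not depend on $n$ or $\ell$.

*Step 4: recording the group in the covariate.* Partition $\mathcal Z$ into $M^d$ equal cubes $\Gamma$. Take $\psi$ from Lemma 4 with $\sigma<1/(2M)$. Independently for each cube, draw $V_\Gamma$ uniformly from the points of $\Gamma$ at distance more than $\sigma$ from its boundary. Let $S_\Gamma$ be a ball of fixed radius about $V_\Gamma$ on which $\psi(\cdot-V_\Gamma)=1$. Put $\Psi=\sum_\Gamma\psi(\cdot-V_\Gamma)$, which takes values in $[0,1]$.

Given $V=(V_\Gamma)$, draw a unit from $\tilde P$. If $Z\in\Gamma$, give it a new covariate $Z'$, uniform on $S_\Gamma$ if $A=1$ and uniform on $\Gamma$ if $A=0$. Let $P_V$ be the distribution with this law of $(X,Z')$ and with outcome means
$$b_t'=b_t+(u_t-b_t)\Psi .$$

The kernel producing $Z'$ does not depend on $X$. It therefore preserves overlap, independence from $T$, and the condition on side 0 when $j=2$. The new conditional density $f'$ is positive, because $A=0$ has positive conditional probability in every cube. Thus $P_V\in\mathcal E$.

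In $L^1$, $f'$ differs from the cube average of $f^H$ by at most a fixed multiple of $\tilde P(A=1)\le2\eta$. That average is within $O(1/M)$ of $f^H$. Also $\|b_t'-b_t\|_{W^{s,p}}=O(M^d\sigma)$, since $b_t$ is smooth. For $M$ large and then $\sigma$ small, every $P_V$ is within a fixed multiple of $\eta$ of $P_0$.

*Step 5: comparing the samples.* Draw $n$ units from $\tilde P$ independently of $V$, and then draw their new covariates $Z_i'$. Generate the outcome $Y_i$ under $\tilde P$ and the outcome $Y_i'$ under $P_V$ from a common uniform variable. Given $V$, the triples $(Y_i',X_i,Z_i')$ are a sample from $P_V$. We compare their unconditional law with $H^n$ in three stages.

First, the two outcome means agree when $A_i=1$. When $A_i=0$, they differ by at most $O(1/M)+\Psi(Z_i')$. Hence
$$P(Y_i'\ne Y_i)=O(1/M+M^d\sigma).$$

Second, the probability that two of the $Z_i$ share a cube is $O(n^2M^{-d})$. Condition on the $n$ original units, and suppose that no two share a cube. After averaging over $V$, the $Z_i'$ are independent. Each is within total variation distance $2dM\sigma$ of the uniform law on its cube.

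Third, suppose each $Z_i$ is replaced by an independent uniform point of its cube. This averages the smooth density of $H$ over cubes in $z$, which changes the law of one observation by $O(1/M)$ in total variation.

The unconditional law of $(Y_i',X_i,Z_i')_{i\le n}$ is therefore within
$$O(n/M+n^2M^{-d}+nM^d\sigma)$$
of $H^n$ in total variation. The implied constant does not depend on $n$, $M$ or $\sigma$. Choose $M$ large and then $\sigma$ small. The average of $E_{P_V}\ell$ over $V$ is then at most $E_H\ell+\eta$, so some realization of $V$ satisfies the same inequality.

*Step 6: uniform covariates.* Suppose that $s=0$ and $f_Z=1$. In Step 4, let $S_\Gamma$ instead be a slab in $\Gamma$ of relative volume $\tilde\nu(A=1\mid Z\in\Gamma)$. Shift it cyclically within $\Gamma$, in the first coordinate, by an independent uniform amount. Draw $Z'$ uniformly from $S_\Gamma$ if $A=1$, and from $\Gamma\setminus S_\Gamma$ if $A=0$. Let $\Psi$ be the indicator of $\bigcup_\Gamma S_\Gamma$.

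Then $Z'$ is uniform, $f'$ is positive, and $\|b_t'-b_t\|_p\le(2\eta)^{1/p}$. The bound on $f'$ in Step 4 still holds. Moreover, $\Psi(Z')=A$, and after averaging over the shift, $Z'$ is exactly uniform on its cube for either value of $A$. Step 5 applies without the terms in $\sigma$. ∎

### A.3 Proof of Theorem 2

For $u\in[0,1]^2$ with rational coordinates and an integer $i\ge1$, let
$$\mathcal U_{u,i}=\big\{P\in\mathcal E:\ E_P|\hat\tau_n-v_u(P)|<\rho+1/i\ \text{ for some }n\ge i\big\}.$$
This set is open by Lemma 3.

To show that it is dense, fix $P_0\in\mathcal E$ and $\eta>0$, and take $H$ from Lemma 5. Since $H\in\mathcal S$, there is $n\ge i$ with $E_H|\hat\tau_n-\tau(H)|\le\rho+\eta$. Apply Lemma 5 with $\ell=|\hat\tau_n-\tau(H)|$. It gives $P$ within distance $\eta$ of $P_0$ such that
$$E_P|\hat\tau_n-v_u(P)|\le\rho+3\eta+|v_u(P)-v_u(P_0)| .$$
By continuity of $v_u$, this $P$ belongs to $\mathcal U_{u,i}$ when $\eta$ is small.

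By Lemma 3, the intersection of all the $\mathcal U_{u,i}$ is a dense $G_\delta$ set. On it, $\liminf_nE_P|\hat\tau_n-v_u(P)|\le\rho$ for rational $u$. Since $v_u$ is Lipschitz in $u$, the inequality holds for every $u$. The same argument applies to the subclass with uniform $Z$ when $s=0$. ∎

### A.4 Proof of Corollary 1

Apply Theorem 2 with $u=(0,1)$. By the triangle inequality, a dense set of $P\in\mathcal E$ satisfies
$$R(\hat\tau,P)\ge v_u(P)-\tau(P)-\rho=\kappa_1(1-\theta_1)+\kappa_0\theta_0-\rho .$$
Letting $P$ approach the member of $\mathcal E$ with $f=1$, $b_1=0$ and $b_0=1$ gives the lower bound.

On $\mathcal S$, Lemmas 1(c) and 2 give $\hat\tau_{N,N}\to\tau$. Hence $\hat\tau^{(\rho)}$ has asymptotic error at most $\rho$.

On $\mathcal E$, we have $\mu_{t,1}=b_t$, so $\hat\tau_{1,N}\to\tau$ by Lemmas 1(a) and 2. Also $\limsup|\hat\tau_{N,N}-\tau|\le D$ by Lemma 1(b). The distance from $\hat\tau_{1,N}$ to $\hat\tau^{(\rho)}$ is therefore at most $D-\rho+o(1)$ almost surely. ∎

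### A.5 Proof of Theorem 1

The lower bound follows from Corollary 1 for $j=1,2$, and is trivial for $j=3$.

For the upper bound, fix $P\in\mathcal P_j$ and $\eta>0$. By Lemma 1(b), there is $K_0$ such that $|\tau_{k,l}-\tau|\le D+\eta$ for all $k,l\ge K_0$. By Lemma 1(a), some fixed pair $k_0,l_0\ge K_0$ satisfies $|\tau_{k_0,l_0}-\tau|\le\eta$. By Lemma 2, almost surely for all large $n$,
$$\tau-2\eta\le\hat U_{K_0}\le\tau+D+2\eta,\qquad\tau-D-2\eta\le\hat L_{K_0}\le\tau+2\eta .$$
Taking $K=K_0$ in (3) gives $\hat\tau^*\le\tau+D/2+2\eta$. In the other direction,
$$\hat U_K-D/2\ge\hat U_{K_0}-D/2\ge\tau-D/2-2\eta\qquad\text{for }K\le K_0,$$
$$\hat L_K+D/2\ge\hat L_{K_0}+D/2\ge\tau-D/2-2\eta\qquad\text{for }K\ge K_0 .$$
Thus $|\hat\tau^*-\tau|\le D/2+2\eta$, and truncation cannot increase this error. Let $\eta\downarrow0$. The bound on $R$ follows from the reverse Fatou lemma. ∎

### A.6 Proof of Proposition 1

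Write $g=E(r\mid G)$, and let $\Lambda=E(ra/g)$ be the objective in (1). We use two constructions, each with $a=\mathbf 1_A$, a parameter $\beta\in(0,1)$ and $\epsilon\downarrow0$.

*Spike.* Let $G$ be constant, $P(A)=\epsilon$ and $r=1-\beta+\beta\mathbf 1_A/\epsilon$. Then $\Lambda\ge\beta$.

*Hole.* Let $G\sim\mathrm{Bernoulli}(\beta)$. Let $A\subset\{G=1\}$, with $P(A\mid G=1)=\epsilon$. On $\{G=1\}$, put $r=1$ on $A$ and $r=\epsilon^2$ elsewhere. On $\{G=0\}$, let $r$ be the constant that makes $Er=1$, which lies in $[1,1/(1-\beta)]$. Then $\Lambda\to\beta$.

**The criterion.** Suppose $\varphi(y)/y$ does not tend to infinity. By convexity, $\varphi(y)\le C(y-1)$ for $y\ge1$ and some $C$. The spike then has $E\varphi(r)\le\varphi(1-\beta)+C\beta$. If instead $\varphi(0)<\infty$, the hole has $E\varphi(r)\le\beta\varphi(0)+\varphi(1/(1-\beta))$. In either case the bound is below $B$ for small $\beta$, so $\kappa>0$.

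Conversely, for $0<\lambda<1$,
$$\Lambda\le P(g<\lambda)+E(ra)/\lambda .\tag{5}$$
Jensen's inequality gives $E\varphi(g)\le B$, so $P(g<\lambda)\le B/\varphi(\lambda)$. For $M>1$, we also have $E(ra)\le M\epsilon+B\sup_{y>M}y/\varphi(y)$. Under the two stated conditions, let $\epsilon\downarrow0$, then $M\to\infty$, then $\lambda\downarrow0$. This gives $\kappa=0$.

**Rows 1, 2 and 5.** The spike with $\beta=1-1/W$ has $r\ge1/W$, so $\kappa\ge1-1/W$ in rows 1 and 2. Letting $W\to\infty$ gives row 5.

For the upper bound, the Cauchy–Schwarz inequality and $Eg=1$ give
$$1-\Lambda=E\frac{r(1-a)}{g}\ge E\frac{r(1-a)^2}{g}\ge\big[E\{(1-a)\sqrt r\}\big]^2 .\tag{6}$$
We have $E(a\sqrt r)\le\sqrt\epsilon$. In rows 1 and 2, Jensen's inequality gives $E\sqrt r\ge(Er^{-\gamma})^{-1/(2\gamma)}\ge W^{-1/2}$. Hence $\kappa\le1-1/W$.

**Row 3.** The hole with $\beta=1-1/W$ gives the lower bound. Markov's inequality applied to $W-g$ gives $P(g<\lambda)\le(W-1)/(W-\lambda)$, and $E(ra)\le W\epsilon$. The upper bound follows from (5) by letting $\epsilon\downarrow0$ and then $\lambda\downarrow0$.

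**Row 4.** Since $\sqrt r\ge\min(r,1)$ and $E\min(r,1)\ge1-\beta$, inequality (6) gives $\kappa\le1-(1-\beta)^2$.

For the lower bound, modify the hole on $\{G=0\}$. Add to $A$ a subset of conditional probability $\epsilon$, put $r=1$ outside that subset, and place the remaining mass on it. Then $E(1-r)_+\le\beta$, and $\Lambda\to\beta+(1-\beta)\beta=1-(1-\beta)^2$. ∎

### A.7 Proof of Theorem 3

The class in (a) with $sp\le d$ contains $\mathcal S\cup\mathcal E$. So does the class in (c) with unknown $L$. In both cases, Corollary 1 and Theorem 1 give the value $D/2$.

For the positive claims in (a) and (b), suppose there is a continuous $g_t$ on $\mathcal Z$ with
$$\|m_t(x,\cdot)-g_t\|_{L^\infty(\nu)}\to0\qquad\text{as $x\to0$ on side $t$}.\tag{7}$$
Then $m_t(0,\cdot)=g_t$ almost everywhere under $\nu$. Since $Q_x\ll\nu$ near the cutoff, each cell mean in $\theta_{t,k,l}$ is uniformly close to the values of $g_t$ on its cube when $\min(k,l)$ is large. Hence $\theta_{t,k,l}\to\theta_t$. If (7) holds on both sides, $\hat\tau_{N,N}$ is strongly consistent by Lemma 2.

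Joint continuity implies (7) by compactness, which proves (b). If $sp>d$, bounded subsets of $W^{s,p}$ are relatively compact in $C(\mathcal Z)$, by the Rellich–Kondrachov theorem. Every uniform limit point of the continuous representatives of $m_t(x,\cdot)$, as $x\to0$, equals $m_t(0,\cdot)$ almost everywhere under $\nu$. This uses Assumption 1 and the fact that $\nu$ has a Lebesgue density. Thus (7) holds, which completes (a).

For (c) with known $L$, we use a comparison rule of the type introduced by Lepski (1990). Let $\hat k$ be the largest $k\le N$ such that
$$|\hat\tau_{k,N}-\hat\tau_{i,N}|\le5L/i\qquad\text{for all }i\le k .$$
For each fixed $k$, Lemmas 1(a) and 2 give $\hat\tau_{k,N}\to\tau_{k,\infty}$ almost surely. The Lipschitz condition gives $|\tau_{k,\infty}-\tau|\le2L/k$. Every fixed $k$ therefore eventually passes the comparison, so $\hat k\to\infty$. For every fixed $i$, it follows that $\limsup_n|\hat\tau_{\hat k,N}-\tau|\le7L/i$ almost surely. Let $i\to\infty$. ∎
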